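# On the Interpolation Capacity of Layered Neural Networks with Nonsmooth Monotone Sigmoids

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The number of points through which a layered net can interpolate is usually bounded by counting its weights. We ask what becomes of this count when the activation is a continuous, strictly increasing sigmoid that need not be smooth.

With one hidden layer the count remains valid. If the sigmoid is Hölder continuous with exponent α < 1, it is valid at any depth once each weight of a hidden layer is counted α^{-r} times, where r is the number of later hidden layers. For each such α we construct one sigmoid that attains this corrected count, up to a factor tending to 1, in nets with at least two hidden layers whose hidden widths are large compared with the number of outputs. Capacity can therefore grow exponentially with depth.

Without a Hölder condition, a fixed net with three hidden neurons and a suitable sigmoid interpolates through every finite set with distinct inputs. All single-output architectures with this property are determined.

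## 1. INTRODUCTION

The interpolation capacity of a net is the largest number of input-output pairs with distinct inputs that it can always fit exactly. Martin (Reference 1) studies this number for activations that are continuous and strictly increasing. He quotes an upper bound, the number of weights divided by the number of outputs, as valid for every continuous activation. Recent proofs of that bound assume continuous differentiability, which excludes space-filling maps (References 2 and 3).

A curve with monotone coordinates cannot fill space either. It is therefore natural to ask whether monotonicity can take the place of smoothness. We find that it does so for one hidden layer and, in general, no further. The problem is stated in Section 2.

Section 3 gives an upper bound for α-Hölder sigmoids. A monotone layer cannot magnify the contribution of its own weights, but it may magnify that of all earlier weights by 1/α.

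Section 4 contains the main result: this magnification can occur in every layer at once. For each α < 1, one sigmoid attains the bound of Section 3 asymptotically in wide nets with two or more hidden layers, for all inputs and all desired outputs. The sigmoid can be made to equal tanh outside an arbitrarily short interval.

In Section 5 the Hölder condition is dropped, and we determine which single-output architectures can have infinite capacity. We also show that absolute continuity does not prevent this. Earlier work, including the sources of several devices used here, is discussed in Section 6.

## 2. NOTATION, PROBLEM STATEMENT, AND PRELIMINARY RESULTS

A ***sigmoid*** is a continuous, strictly increasing map $S$ of $\mathbf R$ onto $(-1,1)$. As in Reference 1, a net with architecture $\bar m=(m_0,\dots,m_L)$ has the transfer function $F$ given by

$$h_0(x)=x,\qquad h_l(x)=S(W_lh_{l-1}(x)+\beta_l)\quad(1\le l<L),\qquad F(x)=W_Lh_{L-1}(x)+\beta_L,$$

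where $S$ acts on each coordinate. Layers $1,\dots,L-1$ are hidden. The argument of a neuron's activation is its ***net input***. Biases count as weights, so a neuron in layer $l$ has $n_l=m_{l-1}+1$ weights and the layer has $P_l=m_ln_l$.

A set $\Omega=\{(x_i,y_i):1\le i\le k\}$ is ***realizable*** if some choice of weights gives $F(x_i)=y_i$ for all $i$.

**Definition 2.1.**

(a) $IC_S(\bar m)$ is the supremum of the $k$ for which every $\Omega$ with $k$ distinct inputs is realizable.

(b) $GC_S(\bar m)$ is defined in the same way for inputs in general position. This means that any $m_0+1$ or fewer of the vectors $(x_i,1)$ are linearly independent.

Distinct inputs can be separated by a linear form, and they may all lie on a coordinate axis. Hence

$$IC_S(m_0,m_1,\dots,m_L)=GC_S(1,m_1,\dots,m_L)\le GC_S(\bar m).\tag{2.1}$$

Results about $GC_S$ thus include results about $IC_S$. For $0<\alpha\le1$, define

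$$C_\alpha(\bar m)=\frac1{m_L}\Big(P_L+\sum_{l=1}^{L-1}\alpha^{-(L-1-l)}P_l\Big).\tag{2.2}$$

The bound quoted in Reference 1 (Equation 2.6) is $C(\bar m)=C_1(\bar m)$.

**Problem.** How large can the capacity of a given architecture be, as $S$ ranges over all sigmoids or over those that are α-Hölder?

The first lemma allows us to give each neuron its own activation. If $\mathcal G$ is a family of functions, a ***$\mathcal G$-net*** is a net in which each hidden neuron may use any member of $\mathcal G$.

**Lemma 2.1.** Let $\mathcal G$ be a nonempty countable family of continuous, strictly increasing functions on $\mathbf R$, and let $\delta>0$. There is an odd sigmoid $S$, equal to tanh outside $[-\delta,\delta]$, such that every finite set realizable by a $\mathcal G$-net is realizable with $S$ and the same architecture. If all members of $\mathcal G$ are locally α-Hölder, $S$ can be taken α-Hölder. If all are locally absolutely continuous, $S$ can be taken absolutely continuous.

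**Proof.** Enumerate the pairs in $\mathcal G\times\mathbf N$ as $(g_\nu,N_\nu)$. Divide $[0,\delta)$ into consecutive intervals $J_\nu$, and let $A_\nu$ be the increasing affine map of $[-N_\nu,N_\nu]$ onto $J_\nu$. Set

$$S(A_\nu t)=a_\nu g_\nu(t)+c_\nu\qquad(|t|\le N_\nu),$$

where $a_\nu>0$ and the $c_\nu$ make $S$ continuous with $S(0)=0$.

Take the $a_\nu$ so small that the increments of $S$ over the $J_\nu$ are summable. In the Hölder case, make the Hölder constants of the pieces summable as well. Multiply by a constant so that $S(\delta)=\tanh\delta$, and extend $S$ by tanh and by oddness. It has the stated regularity.

On a finite set of inputs, a neuron with activation $g$ has its net inputs in some $[-N,N]$. There $g$ equals $S$ composed on both sides with affine maps, and these can be absorbed in the adjacent weights. ////

For $0<d\le1$ and a sequence $e=(e_1,e_2,\dots)$ of zeros and ones, put

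$$\pi_d(e)=\sum_{j\ge1}e_j\gamma^j,\qquad \gamma=2^{-1/d}.$$

Let $K_d\subset[0,1]$ be the range of $\pi_d$. Then $K_1=[0,1]$, and for $d<1$ the set $K_d$ is a Cantor set of measure zero. Since $\gamma\le1/2$,

$$|\pi_d(e)-\pi_d(e')|\le\gamma^T\quad\text{if $e$ and $e'$ agree in their first $T$ places.}\tag{2.3}$$

A function prescribed on a compact subset of $\mathbf R$ is ***completed*** by making it affine on each gap and constant on the two outer rays.

**Lemma 2.2.** Let $0<d<d'\le1$. The completion $\chi_{d,d'}:\mathbf R\to[0,1]$ of the map $\pi_d(e)\mapsto\pi_{d'}(e)$ is well defined, nondecreasing, and $(d/d')$-Hölder. It vanishes at $0$.

**Proof.** Let $\gamma=2^{-1/d}<1/2$. Suppose $e$ and $e'$ first differ in place $T$, with $e_T<e'_T$. Then

$$\pi_d(e')-\pi_d(e)\ge\frac{1-2\gamma}{1-\gamma}\,\gamma^T,\qquad 0\le\pi_{d'}(e')-\pi_{d'}(e)\le\gamma^{(T-1)d/d'}.$$

This gives the assertions on $K_d$. Completion multiplies the Hölder constant by at most 3. ////

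## 3. MONOTONE LAYERS: AN UPPER BOUND FOR THE CAPACITY

**Proposition 3.1.** Let $S$ be a locally α-Hölder sigmoid, $0<\alpha\le1$. If $k>C_\alpha(\bar m)$, then for any inputs $x_1,\dots,x_k$ the realizable output tuples form a set of measure zero. In particular,

$$IC_S(\bar m)\le GC_S(\bar m)\le C_\alpha(\bar m).$$

If $L=2$, the same holds for every sigmoid, with the bound $C(\bar m)$.

**Proof.** It suffices to consider weights bounded by a fixed integer $M$. Let $\mathcal A_l$ be the resulting set of matrices $[h_l(x_1)\cdots h_l(x_k)]$. Let $N_l(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$, in the maximum norm, that cover $\mathcal A_l$. Implied constants do not depend on $\varepsilon$.

Fix a hidden layer $l$ and a matrix $H\in\mathcal A_{l-1}$ with columns $H_i$. Consider one neuron of layer $l$, with weights $(w,b)\in\mathbf R^{n_l}$. Because $S$ is increasing, the $k$ integers $\lfloor S(w\cdot H_i+b)/\varepsilon\rfloor$ are determined by the position of $(w,b)$ relative to the hyperplanes

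$$w\cdot H_i+b=S^{-1}(j\varepsilon)\qquad(1\le i\le k,\ j\in\mathbf Z,\ |j\varepsilon|<1).$$

There are $O(1/\varepsilon)$ such hyperplanes, and they determine $O(\varepsilon^{-n_l})$ positions. So, for fixed $H$, the outputs of the whole layer are covered by $O(\varepsilon^{-P_l})$ sets of diameter $\varepsilon$, uniformly in $H$.

Since $\mathcal A_0$ is a single point, $N_1(\varepsilon)=O(\varepsilon^{-P_1})$. No Hölder condition has been used so far.

For $l\ge2$, changing $H$ by at most $\varepsilon^{1/\alpha}$ changes the outputs of layer $l$ by $O(\varepsilon)$. Therefore, for some constant $c$,

$$N_l(c\varepsilon)=O\big(\varepsilon^{-P_l}N_{l-1}(\varepsilon^{1/\alpha})\big).$$

By induction $N_l(\varepsilon)=O(\varepsilon^{-D_l})$, where $D_1=P_1$ and $D_l=P_l+D_{l-1}/\alpha$.

The output layer is a Lipschitz function of its weights and its inputs. The output tuples are thus covered by $O(\varepsilon^{-P_L-D_{L-1}})$ sets of diameter $\varepsilon$ in $\mathbf R^{km_L}$. Since $P_L+D_{L-1}=m_LC_\alpha(\bar m)<km_L$, the total volume tends to zero. ////

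**Corollary 3.1.** If $S$ is locally α-Hölder for every $\alpha<1$, then $GC_S(\bar m)\le C(\bar m)$ for all $\bar m$.

**Remark 3.1.** The bound $C(\bar m)$ also holds if $S$ is differentiable at every point. In that case the sets

$$A_N=\{t:|S(t')-S(t)|\le N|t'-t|\text{ for all }t'\}$$

increase to $\mathbf R$. On the set of weights bounded by $N$ for which all hidden net inputs lie in $A_N$, the outputs are Lipschitz functions of the weights.

## 4. HÖLDER SIGMOIDS: A LOWER BOUND FOR THE CAPACITY

Fix $0<\alpha<1$. For an architecture with $L\ge3$ and for $1\le l\le L-1$, put

$$d_l=\alpha^{L-1-l},\qquad r_l=\lfloor m_l/m_L\rfloor,\qquad \kappa_l=\begin{cases}\lceil n_l/d_l\rceil-1,&l\le L-2,\\ n_l,&l=L-1.\end{cases}$$

**Proposition 4.1.** There is an odd α-Hölder sigmoid $S_\alpha$, equal to tanh outside any prescribed interval $[-\delta,\delta]$, with the following property. For every architecture with $L\ge3$ and all $r_l\ge2$,

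$$GC_{S_\alpha}(\bar m)\ \ge\ \kappa_1+\sum_{l=1}^{L-1}(r_l-2)\kappa_l.\tag{4.1}$$

The proof rests on a lemma by which the $n$ weights of a single neuron set nearly $n/d$ values in $K_d$. Call $v_1,\dots,v_\kappa\in\mathbf R^n$ ***Λ-spread***, where $\Lambda\ge1$, if two conditions hold:

- $\|v_i\|_1\le\Lambda$ for all $i$.
- For any $n$ distinct indices, the matrix with those rows has an inverse of induced ∞-norm at most $\Lambda$.

**Lemma 4.1.** Let $\kappa\ge n\ge1$, $0<d<n/\kappa$, and $\Lambda\ge1$. There are Lipschitz functions $\varphi_1,\dots,\varphi_\kappa:\mathbf R\to[0,1]$, depending only on these numbers, with the following property. For all Λ-spread $v_i\in\mathbf R^n$, all $s_i\in\mathbf R$, and all $t_i\in K_d$, there exists $w$ with $\|w\|_\infty\le1$ and

$$\varphi_i(s_i+v_i\cdot w)=t_i\qquad(1\le i\le\kappa).$$

**Proof.** Let $\gamma=2^{-1/d}$. Since $n/(\kappa d)>1$, we can choose $B=2^b$ so large that the number $\rho=5\Lambda^2B$ satisfies

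$$\gamma^{bn/\kappa}=B^{-n/(\kappa d)}\le1/\rho.\tag{4.2}$$

At step $p=1,2,\dots$ we attend to the $n$ indices

$$I_p=\{(p-1)n+1,\dots,pn\}\pmod\kappa.$$

Say that a real number $z$ ***shows*** the symbol $u\in\{0,\dots,B-1\}$ at step $p$ if $\rho^pz$ is within $1/4$ of $u+B\mathbf Z$. Numbers that show different symbols at step $p$ are at least $\rho^{-p}/2$ apart.

Let $E_i$ be the set of $z$ that show a symbol at every step $p$ with $i\in I_p$. For $z\in E_i$, write these symbols in order, each as $b$ binary digits, to obtain a sequence $e(z)$. Define $\varphi_i(z)=\pi_d(e(z))$.

Suppose the symbols of $z,z'\in E_i$ first differ at step $p$. The index $i$ belongs to at least $(p-1)n/\kappa-1$ of the sets $I_1,\dots,I_{p-1}$. By Inequalities 2.3 and 4.2,

$$|\varphi_i(z)-\varphi_i(z')|\le\gamma^{b((p-1)n/\kappa-1)}\le\gamma^{-b}\rho^{1-p}\le2\gamma^{-b}\rho\,|z-z'|.$$

Thus $\varphi_i$ is Lipschitz on $E_i$. Extend it to a Lipschitz map of $\mathbf R$ into $[0,1]$.

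Now let $v_i,s_i,t_i$ be given. Cut a sequence representing $t_i$ into blocks of $b$ digits. This prescribes a symbol $u_{ip}$ for every step $p$ with $i\in I_p$. Start from $w_0=0$. Because the $v_i$ are Λ-spread, we can choose $w_p$ with

$$\rho^p(s_i+v_i\cdot w_p)\in u_{ip}+B\mathbf Z\quad(i\in I_p),\qquad\|w_p-w_{p-1}\|_\infty\le\Lambda B\rho^{-p}.$$

The $w_p$ converge to a vector $w$ with $\|w\|_\infty\le\Lambda B/(\rho-1)\le1$. Moreover,

$$|v_i\cdot(w-w_p)|\le\frac{\Lambda^2B}{\rho-1}\,\rho^{-p}\le\frac{\rho^{-p}}4.$$

Hence $s_i+v_i\cdot w$ shows all the prescribed symbols. ////

**Proof of Proposition 4.1.** Let $k$ be the right side of Inequality 4.1, and let $x_1,\dots,x_k$ be in general position. After an affine change of the outputs, we may assume that all coordinates $y_{ci}$ of the $y_i$ lie in $[0,1]$. Write $y_{ci}=\pi_1(e_{ci})$.

We will realize these data by a $\mathcal G$-net, where $\mathcal G$ is a countable family of strictly increasing, locally α-Hölder functions that does not depend on the data or the architecture. Lemma 2.1 then gives $S_\alpha$.

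*Step 1: the roles of the neurons.* Divide each hidden layer $l$ into $m_L$ groups of at least $r_l$ consecutively numbered neurons, one group for each output $c$.

- The first neuron of a group is its ***reference***.
- If $l\ge2$, the second neuron is its ***carrier***.
- The remaining neurons are ***writers***.

Partition $\{1,\dots,k\}$ into $r_1-1$ blocks of size $\kappa_1$ and, for each $l\ge2$, into $r_l-2$ blocks of size $\kappa_l$. For each $c$, give the blocks belonging to layer $l$ to distinct writers in group $c$ of that layer. Any other writer receives the empty block.

Let $l(i)$ be the layer to which the index $i$ belongs, and set

$$t_{l,c,i}=\begin{cases}\pi_{d_l}(e_{ci}),&l(i)\le l,\\0,&l(i)>l.\end{cases}$$

A writer will introduce this number, and each later carrier will move it to a Cantor set whose dimension is larger by the factor $1/\alpha$. At the last hidden layer it equals $y_{ci}$.

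*Step 2: the induction hypothesis.* Choose an integer $\Lambda$ such that the vectors $(x_i,1)$ are Λ-spread. We also require that, for each hidden $l$, all sufficiently small perturbations of the Vandermonde vectors

$$(i,i^2,\dots,i^{m_l},1)\qquad(1\le i\le k)$$

be Λ-spread. Put $R=\Lambda^2+1$. For $0\le l\le L-2$ we arrange the following.

(i) For some $\lambda_l>0$, the vectors $(h_l(x_i)/\lambda_l,\,1)$ are Λ-spread.

(ii) For each $c$ there are a linear form $\sigma_{l,c}$ and numbers $o_{l,c,i}$ with

$$o_{l,c,i+1}-o_{l,c,i}\ge2R+2,\qquad|\sigma_{l,c}(h_l(x_i))-o_{l,c,i}|\le1.$$

(iii) If $l\ge1$, then for some $0<\varepsilon_l\le1$,

$$\sigma_{l,c}(h_l(x_i))=o_{l,c,i}+\varepsilon_l\,t_{l,c,i}.\tag{4.3}$$

For $l=0$, take $\lambda_0=1$ and a linear form whose values at the inputs are at least $2R+4$ apart. Number the inputs in increasing order of these values, and let $o_{0,c,i}$ be the nearest integers.

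*Step 3: the net inputs of layer $l$.* Let $1\le l\le L-1$ and fix a group $c$. Write

$$o_i=o_{l-1,c,i},\qquad s_i=\sigma_{l-1,c}(h_{l-1}(x_i)),\qquad v_i=(h_{l-1}(x_i)/\lambda_{l-1},\,1).$$

The intervals $J_i=[o_i-R,o_i+R]$ are separated by gaps of length at least 2. At the input $x_i$, the neurons of the group receive the following net inputs.

- The carrier receives $s_i$.
- A writer receives $s_i+v_i\cdot w$, where its own vector $w$ satisfies $\|w\|_\infty\le\Lambda$ and is chosen in Step 5.
- The reference receives the average of the net inputs of the other neurons in the group.

Each of these is an affine function of $h_{l-1}(x_i)$, and each lies in $J_i$.

*Step 4: the activations of layer $l$.* Neuron number $j$ of the layer has the activation

$$g_j(t)=t+\psi_j(t)+\lambda_l\tau_j(t),$$

where $\lambda_l\ge0$ is chosen in Step 6. The functions $\tau_j$ and $\psi_j$ are prescribed on the intervals $J_i$ and then completed. On $J_i$ we set $\tau_j=i^j$, and we define $\psi_j$ as follows.

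- For the reference, $\psi_j=0$.
- For the carrier, $\psi_j(t)=\varepsilon_l\,\chi_{d_{l-1},d_l}\big((t-o_i)/\varepsilon_{l-1}\big)$.
- For a writer, $\psi_j=\varepsilon_l\varphi_i$ if $i$ is in its block, and $\psi_j=0$ otherwise.

If $l\le L-2$, the $\varphi_i$ for a block come from Lemma 4.1 with $(n,\kappa,d)=(n_l,\kappa_l,d_l)$. The lemma applies because $d_l<1$ gives $n_l\le\kappa_l<n_l/d_l$. If $l=L-1$, take $\varphi_i(t)=\min\{1,\max\{0,t-o_i\}\}$.

Choose $\varepsilon_l\in(0,1]$ so that every $\varepsilon_l\varphi_i$ has Lipschitz constant at most $1/2$. On the gaps, every $\psi_j$ has slope at least $-1/2$. The carrier's $\psi_j$ is nondecreasing on each $J_i$, and $\tau_j$ is nondecreasing on $\mathbf R$. Hence every $g_j$ is strictly increasing. It is locally α-Hölder by Lemma 2.2, since $d_{l-1}/d_l=\alpha$.

*Step 5: the weights of layer $l$.* For each writer, choose $w$ so that

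$$\varphi_i(s_i+v_i\cdot w)=t_{l,c,i}\qquad\text{for all $i$ in its block.}$$

For $l\le L-2$, this is Lemma 4.1. For $l=L-1\ge2$, Equation 4.3 gives $s_i=o_i$ on the block. There we solve the $n_l$ linear equations $v_i\cdot w=y_{ci}$, and the solution satisfies $\|w\|_\infty\le\Lambda$. A writer with the empty block takes $w=0$.

Let $j_0$ be the reference of the group. For $h\in\mathbf R^{m_l}$ with coordinates $h^{(j)}$, define

$$\sigma_{l,c}(h)=\sum_j\big(h^{(j)}-h^{(j_0)}\big),\qquad o_{l,c,i}=\lambda_l\sum_j\big(i^j-i^{j_0}\big),$$

with both sums over the other neurons of the group.

In $\sigma_{l,c}(h_l(x_i))$ the linear parts of the activations cancel exactly, by the choice of the reference's net input. The terms $\lambda_l\tau_j$ contribute $o_{l,c,i}$. The carrier contributes $\varepsilon_lt_{l,c,i}$ if $l(i)<l$, and 0 otherwise. The writers contribute $\varepsilon_lt_{l,c,i}$ if $l(i)=l$, and 0 otherwise. This proves Equation 4.3 for layer $l$.

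*Step 6: the choice of $\lambda_l$.* Since $j>j_0$ in the sums above, $o_{l,c,i+1}-o_{l,c,i}\ge\lambda_l$. Also,

$$\big|h_l^{(j)}(x_i)-\lambda_li^j\big|\le\max_{c,i'}|o_{l-1,c,i'}|+R+1,$$

and the right side does not depend on $\lambda_l$. For $l\le L-2$, a sufficiently large $\lambda_l$ therefore gives (i) and (ii).

For $l=L-1$, take $\lambda_l=0$. Equation 4.3 becomes

$$\sigma_{L-1,c}(h_{L-1}(x_i))=\varepsilon_{L-1}\,y_{ci},$$

and the output layer divides by $\varepsilon_{L-1}$.

Finally, the numbers $\varepsilon_l$ and $\lambda_l$, and with them all the activations, were chosen using only $\bar m$, the integer $\Lambda$, and the integers $o_{0,c,i}$. So only countably many activations occur. ////

**Corollary 4.1.** Let $0<\alpha<1$ and $L\ge3$, and let $\mu$ be the smallest hidden width. Then

$$\Big(1-\frac{5m_L}{\mu}\Big)C_\alpha(\bar m)\ \le\ GC_{S_\alpha}(\bar m)\ \le\ \sup_S GC_S(\bar m)\ \le\ C_\alpha(\bar m),$$

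where the supremum is over all locally α-Hölder sigmoids. The same inequalities hold for $IC$ if $C_\alpha$ is evaluated at $m_0=1$.

**Proof.** Put $q=m_L$ and $D=qC_\alpha(\bar m)$. We may assume $\mu>5q$. We have

$$r_l-2\ge\Big(1-\frac{3q}\mu\Big)\frac{m_l}q,$$

and $\kappa_l\ge n_l/d_l-1$, with no loss of 1 when $l=L-1$. Thus Inequality 4.1 gives

$$q\,GC_{S_\alpha}(\bar m)\ge\Big(1-\frac{3q}\mu\Big)(D-P_L)-\sum_{l\le L-2}m_l.$$

Here $P_L\le(q/\mu)P_{L-1}\le qD/\mu$. Also $m_l\le P_{l+1}/\mu$ for $1\le l\le L-2$, so the last sum is at most $D/\mu$. The lower bound follows. The rest is Proposition 3.1 and Equation 2.1. ////

## 5. NETS WITH INFINITE CAPACITY

In this section $m_L=1$. By Equation 2.1, we may take $m_0=1$ in the proofs.

**Proposition 5.1.** For every sigmoid $S$:

(a) If $L=2$, then $IC_S(\bar m)\le3m_1+1$.

(b) If there is no hidden layer, or all hidden widths equal 1, then $IC_S(\bar m)\le2$.

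(c) If $L=3$ and $m_1=1$, then $IC_S(\bar m)\le5m_2+3$.

On the other hand, there is a sigmoid $S_0$ such that $IC_{S_0}(\bar m)=\infty$ for every single-output architecture not listed in (a), (b), or (c).

**Proposition 5.2.** There is an absolutely continuous sigmoid $S$ with $IC_S(m_0,3,2,1)=\infty$.

**Proof of the bounds in Proposition 5.1.** Part (a) is Proposition 3.1. In case (b), $F$ is monotone. In case (c), write $m=m_2$ and

$$F(x)=c+\sum_{j=1}^ma_jG_j(wx+b),\qquad G_j(t)=S(v_jS(t)+c_j).$$

Each $G_j$ is monotone. If $w=0$, then $F$ is constant. It therefore suffices to consider weights bounded by an integer $M$, with $|w|\ge1/M$.

For a large integer $N$, put two such nets in the same class if they have the same integer parts of

- $Nw$, $Nb$, $Nc$, and all $Na_j$, and
- $NG_j(t)$, for all $j$ and all grid points $t\in\mathbf Z/N$ with $|t|\le2M+1$.

For each $j$, the second list is determined by the position of $(v_j,c_j)$ relative to $O(N^2)$ lines in the plane. It thus takes $O(N^4)$ values, and there are $O(N^{5m+3})$ classes.

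Fix a member $F^*$ of a class, and put

$$\omega_j(t)=|G_j^*(t+3/N)-G_j^*(t-3/N)|.$$

By monotonicity, $\int_{\mathbf R}\omega_j\le12/N$. Let $F$ be another member and let $x\in[0,1]$. The number $wx+b$ lies between two grid points, both within $3/N$ of $w^*x+b^*$. Using monotonicity again,

$$|F(x)-F^*(x)|\le O(1/N)+M\sum_j\omega_j(w^*x+b^*).$$

Since $|w^*|\ge1/M$, the graphs over $[0,1]$ of all members of the class lie in a set of area $O(1/N)$.

The tuples in $([0,1]\times\mathbf R)^k$ realized by these nets consequently have outer measure $O(N^{5m+3-k})$. This tends to zero if $k>5m+3$. ////

The remaining assertions use one device. Given $k$, put $d=1/(2k+1)$. Apply Lemma 4.1 with $n=1$, $\kappa=2k$, $\Lambda=1$, and all $v_i=1$. Choose $\varepsilon_0\in(0,1]$ so that each $\varepsilon_0\varphi_i$ has Lipschitz constant at most $1/4$.

Let $0<\varepsilon\le\varepsilon_0$, let $o_1,\dots,o_k$ be at least 8 apart, and put $J_i=[o_i-2,o_i+2]$. Prescribe

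$$\psi=\varepsilon\varphi_i,\qquad\tilde\psi=\varepsilon\varphi_{k+i}\qquad\text{on }J_i,$$

and complete both functions. They are $(1/4)$-Lipschitz. Hence $t+\psi(t)$, $t+\tilde\psi(t)$, and $t+\psi(t)-\tilde\psi(t)$ are strictly increasing.

Whenever $|s_i-o_i|\le1$, and for any sequences $e_i$ and $\tilde e_i$, Lemma 4.1 provides $w\in[-1,1]$ with

$$\psi(s_i+w)=\varepsilon\pi_d(e_i),\qquad\tilde\psi(s_i+w)=\varepsilon\pi_d(\tilde e_i)\qquad(1\le i\le k).\tag{5.1}$$

**Proof of the last assertion of Proposition 5.1.** An architecture that is not listed falls in one of two cases. Either $m_l\ge2$ for some $1\le l\le L-2$, or $L\ge4$ and $m_{L-1}\ge2$.

Surplus neurons can be ignored, and a neuron with the identity activation passes a number through a layer unchanged. So it is enough to treat the architectures $(1,2,1,1)$ and $(1,1,1,2,1)$, using countably many activations in all. Lemma 2.1 then gives $S_0$.

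Let $G(t)=t+\chi_{d,1}(t)$, which is an increasing homeomorphism of $\mathbf R$. Since $\chi_{d,1}$ is constant on the gaps of $K_d$ and rises from 0 to 1, the set $A=G(K_d)$ has measure 1. By the Lebesgue density theorem, every finite set of reals is carried into $A$ by some nonconstant affine map.

*The architecture $(1,2,1,1)$.* Scale the inputs to numbers $s_i$ that are at least 9 apart. Let $o_i$ be the nearest integers, and take $\varepsilon=\varepsilon_0$.

Both neurons of the first layer receive $s_i+w$. Their activations are $t+\psi(t)$ and $t$. By Equation 5.1, the difference of their outputs, divided by $\varepsilon$, can be any $k$-tuple in $K_d$.

The second layer applies $G$, so its outputs can be any $k$-tuple in $A$. Choose this tuple to be an affine image of $(y_1,\dots,y_k)$, and undo the affine map in the output layer.

*The architecture $(1,1,1,2,1)$.* Assume $y_i=\pi_1(e_i)\in[0,1]$. The first neuron carries the inputs affinely into $A$ and applies $G^{-1}$. Its outputs are distinct points $u_i\in K_d$.

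Choose an integer $\lambda$ so that the numbers $s_i=\lambda u_i$ are at least 9 apart. Then choose $T$ so that $\varepsilon=\lambda2^{-T/d}\le\varepsilon_0$. Splitting the sequence of $u_i$ after $T$ places gives

$$s_i=o_i+\varepsilon\pi_d(\tilde e_i).$$

Here the $o_i$ are at least 8 apart, and they belong to a finite set determined by $k$, $\lambda$, and $T$.

The second neuron receives $s_i+w$ and has the activation $t+\psi(t)-\tilde\psi(t)$. By Equation 5.1, its output can be made equal to

$$o_i+w+\varepsilon\pi_d(e_i).$$

Both neurons of the third layer receive this number, with the bias $-w$. Their activations are $t+\eta(t)$ and $t$, where $\eta$ is the completion of the function equal to $\chi_{d,1}((t-o_i)/\varepsilon)$ on $J_i$. The function $\eta$ is nondecreasing on each $J_i$ and has slope at least $-1/4$ on the gaps, so both activations are strictly increasing. The difference of the two outputs is $\pi_1(e_i)=y_i$.

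In both constructions only countably many activations occur. ////

**Proof of Proposition 5.2.** Choose $s_i$, $o_i$, and $\varepsilon$ as for the architecture $(1,2,1,1)$. The three neurons of the first layer receive $s_i+w$ and have the Lipschitz activations $t$, $t+\psi(t)$, and $t+\tilde\psi(t)$. By Equation 5.1, the two neurons of the second layer can be given the net inputs $\pi_d(e_i)$ and $\pi_d(\tilde e_i)$, with arbitrary sequences.

Give these two neurons the activation $g$ that equals $\chi_{d,1/2}$ on the convex hull of $K_d$ and has slope 1 outside it. This function is continuous and strictly increasing. It is affine on the gaps of $K_d$ and maps $K_d$ onto the null set $K_{1/2}$, so it is locally absolutely continuous. The output is

$$\pi_{1/2}(e_i)+2\pi_{1/2}(\tilde e_i)=\sum_{j\ge1}(e_{ij}+2\tilde e_{ij})\,4^{-j},$$

which is an arbitrary number in $[0,1]$ for each $i$. Rescaling the outputs and applying Lemma 2.1 finishes the proof. ////

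## 6. COMPARISONS AND APPLICATIONS

The bound $IC_S(\bar m)\le C(\bar m)$ is stated in Reference 1 for all continuous activations, on the authority of an earlier report that we have not seen. For sigmoids, Proposition 3.1 confirms it when there is one hidden layer. Proposition 5.1 shows that it fails when there are two, since $C(1,2,1,1)=9$ while $IC_{S_0}(1,2,1,1)=\infty$.

The Hölder threshold in Corollary 3.1 cannot be lowered. Fix any $\alpha<1$ and $L\ge4$, and let $\bar m=(1,\mu,\dots,\mu,1)$. By Corollary 4.1,

$$\lim_{\mu\to\infty}\frac{IC_{S_\alpha}(\bar m)}{C(\bar m)}=\frac{1+\alpha^{-1}+\dots+\alpha^{-(L-3)}}{L-2}>1.$$

**Example 6.1.** A net with one input, one output, and ten hidden layers of width 100 has 91,201 weights. No 1/2-Hölder sigmoid gives it a capacity above 5,263,601. With $S_{1/2}$, Inequality 4.1 shows that its capacity is at least 5,158,371.

Madden and Thrampoulidis (Reference 2) and Madden (Reference 3) prove the weight-counting bound for continuously differentiable activations by means of Sard's theorem. They also prove lower bounds for generic inputs. Proposition 3.1 removes the smoothness assumption for sigmoids with one hidden layer, and Corollary 4.1 identifies what replaces the count in deeper nets.

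Several earlier results exceed the number of weights in a weaker sense. Sontag (Reference 4) gives a smooth sigmoid with which two hidden neurons can classify arbitrarily many points. Maiorov and Pinkus (Reference 5) give an analytic sigmoid with which a net of fixed size approximates every continuous function on a cube; Reference 6 is a recent result on fixed-size approximation. Digit extraction lets ReLU nets store more discrete labels than they have weights, when the inputs are separated (References 7 and 8). All of these concern signs, approximation, or finitely many labels. Here arbitrary real outputs are attained exactly, which by Corollary 3.1 cannot be done beyond $C(\bar m)$ with a smooth sigmoid.

Four devices in our proofs are not new.

- The layer-by-layer covering argument of Section 3 is the standard one from learning theory (Reference 9), with a Hölder condition in place of a Lipschitz condition.
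- Storing countably many functions in one sigmoid, as in Lemma 2.1, comes from Reference 5.
- Cancelling the monotone parts of two neurons to expose an oscillation appears in Reference 4.
- Distributing the digits of one number among several coordinates is the idea of Lebesgue's space-filling curve (Reference 10).

The main contributions are the construction of Section 4, which shows that the covering exponent is attained asymptotically for all inputs and outputs, and the classification of Section 5. The constructions rely on exact real weights. They are statements about the limits of weight counting and are not meant as training methods.

## 7. SUMMARY

Monotonicity of the activation was shown to justify the weight count for nets with one hidden layer. For deeper nets with α-Hölder sigmoids, the count must be replaced by $C_\alpha(\bar m)$. For each $\alpha<1$, one sigmoid attains this bound within the factor $1-5m_L/\mu$ whenever $L\ge3$, where $\mu$ is the smallest hidden width.

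Without a Hölder condition, a single-output architecture can have infinite capacity unless it belongs to one of three explicit families. Differentiability at every point restores the usual count, but absolute continuity does not.

Two questions remain open: the exact capacity of narrow nets with α-Hölder sigmoids, and the analogue of Proposition 5.1 for nets with several outputs.
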